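\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\HC}{\mathcal{H}_C}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\tr}{tr}

\title{Kernel Regulators: The Sharp Asymptotic Number of Actuators that Hold a Reference Function in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many actuators a kernel controller needs to keep a spatiotemporal model at a reference function, when the actuator locations may be chosen for that reference. The model has $M$ kernel centers in $\R^d$ and linear weight dynamics without the eigenvalue $1$. Counting parameters shows that $M/(d+1)$ actuators are necessary, even if one actuator makes the model controllable. We prove that for fixed $d\ge3$ and $M\to\infty$, $(1+o(1))M/(d+1)$ actuators with unrestricted amplitudes suffice to make any given reference an equilibrium. This holds for almost every set of centers and a class of analytic stationary kernels that includes the Gaussian, and for Gaussian kernels on cubic grids. It removes the factor of two lost by the standard argument. The restriction on $d$ is needed: Gaussian kernels require $M$ actuators on the line and $(1+o(1))M/2$ on uniform square grids. The proof also shows that, in any fixed number of variables that is at least four, the maximum real or complex Waring rank is asymptotic to the generic rank as the degree grows.
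\end{abstract}

\section{Introduction}

Many control problems for spatially distributed processes ask that a field be brought to a prescribed profile and kept there. Maintaining a temperature distribution and shaping a fluid interface are two examples. Actuators are expensive, so their number and position have been studied extensively, both for partial differential equations \cite{PTZ,TG} and for finite-dimensional systems \cite{BJ,TZ}.

Kingravi, Maske and Chowdhary \cite{KMC} proposed a data-driven framework for such problems. The field is a combination of $M$ kernel atoms, its weights evolve linearly, and each actuator injects one more atom at a location chosen by the designer. Their goal is to drive the field to a reference with far fewer than $M$ actuators, and their lower bound on the number of actuators is the cyclic index of the transition matrix, which is typically one. That bound concerns controllability, which lets the state pass through the reference. Staying there requires the actuators to cancel the drift, an arbitrary vector in $\R^M$. An actuator in $\R^d$ has $d$ coordinates and an amplitude, so at least $M/(d+1)$ are needed. The question is whether this count can be reached.

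The difficulty is that \emph{every} drift must be cancelled, with real locations and amplitudes. A Jacobian of full rank, such as the Alexander--Hirschowitz theorem \cite{AH} provides for polynomials, only yields an open set of drifts. The standard remedy writes an arbitrary vector as a scaled difference of two points of that set, which doubles the count. Blekherman and Teitler \cite{BT} used it to bound maximum ranks by twice the generic rank. A factor of about two likewise remains in the interpolation theorem of Madden and Thrampoulidis \cite{MT} for networks with smooth activations. The closest improvement we know is due to De Paris \cite{DP}. For complex ternary forms, which correspond to $d=2$, he showed that the maximum rank is asymptotically $3/2$ times the generic rank. For $d\ge3$ we know of no earlier asymptotic factor below two.

In this paper we show that the factor is asymptotically one for every fixed $d\ge3$, for the analytic kernels specified below and almost every set of centers. The idea is to find actuators whose outputs cancel exactly, but whose small displacements and amplitude changes move the output in every direction. This resembles Coron's return method \cite{Coron}. We construct such layouts explicitly in three dimensions, and then lift them one dimension at a time with negligible waste.

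Section \ref{sec:form} formulates the problem and Section \ref{sec:theory} proves the bounds. Section \ref{sec:ex} shows that the line and the plane behave differently.

\section{Kernel Regulators}

This section reduces regulation to a question about point evaluations and then answers that question.

\subsection{Problem Formulation}\label{sec:form}

Let $\Omega\subset\R^d$ have nonempty interior. We call a covariance kernel $k(x,x')=\kappa(x-x')$ \emph{admissible} if $\kappa$ is real analytic on $\R^d$ and no nonzero polynomial vanishes on the support of its spectral measure. Gaussian and inverse multiquadric kernels of any bandwidth are admissible. Throughout, $k$ is admissible, and the centers $C=(c_1,\dots,c_M)\in\Omega^M$ are such that the atoms $k(c_i,\cdot)$ are linearly independent. Their span is $\HC$.

With actuators at $X=(x_1,\dots,x_\ell)\in\Omega^\ell$, the noise-free model of \cite{KMC} is
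\begin{equation}\label{eq:model}
w_{t+1}=Aw_t+K_{CX}u_t,\qquad (K_{CX})_{ij}=k(c_i,x_j),
\end{equation}
where $w_t\in\R^M$ holds the weights of the field. Multiplying $K_{CX}$ on the left by a fixed invertible matrix, such as the inverse Gram matrix of the atoms, changes none of our results. A reference $w_{\rm ref}$ is an equilibrium for the constant input $u$ when $(I-A)w_{\rm ref}=K_{CX}u$.

\begin{definition}
\textbf{(Holding Number)} The holding number $h(C)$ is the least $\ell$ such that every $v\in\R^M$ equals $K_{CX}u$ for some $X\in\Omega^\ell$ and $u\in\R^\ell$.
\end{definition}

It is useful to replace $\HC$ by any finite-dimensional space $\cP$ of smooth real functions on $\R^d$. A \emph{layout} with $\ell$ nodes is a list $p=(u_j,x_j)_{j\le\ell}\in(\R\times\R^d)^\ell$. Nodes may repeat and amplitudes may vanish. The output of $p$ is the functional
\[
\Phi(p)\in\cP^*,\qquad \Phi(p)F=\sum_j u_jF(x_j).
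\]
For $\cP=\HC$, the coordinates of $\Phi(p)$ are $K_{CX}u$. For a subspace $\cQ\subset\cP$, put
\[
\cQ[p]=\{F\in\cQ:\ F(x_j)=0\text{ and }u_j\nabla F(x_j)=0\text{ for all }j\}.
\]
Then $\cP[p]$ is the annihilator of the range of the derivative $\Phi'(p)$.

\begin{definition}
\textbf{(Balanced Layout)} A layout $p$ is \emph{balanced} for $\cP$ if $\Phi(p)=0$ and $\cP[p]=0$. The least number of nodes of a balanced layout is $\rho(\cP)$.
\end{definition}

Zero amplitudes on a unisolvent set show that $\rho(\cP)\le\dim\cP$. If $p$ is balanced, then $\Phi$ maps each neighborhood of $p$ onto a neighborhood of $0$. Rescaling the amplitudes gives the following fact.
\begin{equation}\label{eq:onto}
\parbox{0.85\textwidth}{If $p$ is balanced, every element of $\cP^*$ is the output of a layout whose nodes are arbitrarily small displacements of those of $p$.}
\end{equation}

We write $\cT_d(D)$ for the real polynomials in $d$ variables of total degree at most $D$, and $\cB_d(D)$ for those of degree at most $D$ in each variable. Implied constants depend only on $d$.

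\subsection{Theoretical Results}\label{sec:theory}

Proposition \ref{p:control} relates $h(C)$ to regulation and gives the lower bound. Proposition \ref{p:base} constructs balanced layouts for polynomials in at most three variables. Propositions \ref{p:rules}--\ref{p:poly} extend the construction to more variables. Proposition \ref{p:main}, the main result, transfers it to kernels.

\begin{proposition}\label{p:control}
We have $h(C)\ge M/(d+1)$. Moreover:
\begin{enumerate}
\item[(a)] Let $I-A$ be invertible. Let $S_\ell$ be the set of limits of convergent trajectories of \eqref{eq:model}, over all inputs and all $X\in\Omega^\ell$. Then $S_\ell=\R^M$ if and only if $\ell\ge h(C)$, and $S_\ell$ has measure zero if $\ell<M/(d+1)$.
\item[(b)] Let $A$ be any matrix, and let $\gamma$ be its cyclic index (the largest geometric multiplicity of an eigenvalue). For every $w_{\rm ref}$ there are $h(C)+\gamma$ locations and an affine state feedback such that $w_t=w_{\rm ref}$ for all $t\ge M$ and all $w_0$.
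\end{enumerate}
\end{proposition}

\begin{proof}
The smooth map $(u,X)\mapsto K_{CX}u$ has $\ell(d+1)$ variables, so its image has measure zero when $\ell(d+1)<M$. This gives the lower bound.

If $w_t\to w$, then $(I-A)w=\lim(w_{t+1}-Aw_t)$ lies in the range of $K_{CX}$. Conversely, every such $w$ is an equilibrium. Hence $(I-A)S_\ell$ is the image just described, which proves (a).

For (b), take a basis $v_1,\dots,v_g$ of a complex left eigenspace of $A$, so that $g\le\gamma$. The functions $f_a=\sum_i(v_a)_ik(c_i,\cdot)$ are analytic and independent. Thus $\det[f_a(x_j)]_{a,j\le g}\ne0$ for almost all locations. By the Hautus test, almost any $\gamma$ locations make \eqref{eq:model} controllable. Add $h(C)$ locations so that $(I-A)w_{\rm ref}=K_{CX}u_*$ for some $u_*$. Choose $G$ with $A+K_{CX}G$ nilpotent, and set $u_t=u_*+G(w_t-w_{\rm ref})$.
\end{proof}

The next construction subtracts two cubature rules for the same functional. Its passage to symmetric functions is taken from the Gaussian cubature of Berens, Schmid and Xu \cite{BSX}. The check of the derivative uses the fact that every binary word of length three is within distance one of $000$ or $111$. Coverings of this kind were applied to secant varieties in \cite{CGG}.

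\begin{proposition}\label{p:base}
For $d\le3$,
\[
\rho(\cB_d(D))\le2\bigl(\lceil D/2\rceil+1\bigr)^d,\qquad
\rho(\cT_d(D))\le2\binom{\lceil D/2\rceil+d}{d}.
\]
Each bound is $2^{1-d}+O(1/D)$ times the dimension of the space.
\end{proposition}

\begin{proof}
Let $T,T'\subset\R$ be disjoint sets of $N$ points, and let $a,b$ be the monic polynomials of degree $N$ with these roots. Put $\alpha_t=1/(ab)'(t)$ for $t\in T$ and $\alpha_t=-1/(ab)'(t)$ for $t\in T'$. The divided difference on $T\cup T'$ vanishes on polynomials of degree at most $2N-2$. For those polynomials,
\[
\sum_{t\in T}\alpha_tf(t)=\sum_{t\in T'}\alpha_tf(t).
\]
Give $t\in T^d$ the amplitude $u_t=\prod_i\alpha_{t_i}$, and $t\in(T')^d$ the amplitude $u_t=-\prod_i\alpha_{t_i}$. These amplitudes are nonzero, and the layout annihilates $\cB_d(2N-2)$.

Suppose that $G\in\cB_d(2N-2)$ and $\nabla G$ vanish at all these nodes. Since $a$ and $b$ are coprime, each univariate polynomial of degree below $2N$ equals $af+bg$ with $\deg f,\deg g<N$. Hence
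\[
G=\sum_{S\subset\{1,\dots,d\}}G_S\prod_{i\in S}a(t_i)\prod_{i\notin S}b(t_i),\qquad G_S\in\cB_d(N-1).
\]
Both grids are unisolvent for $\cB_d(N-1)$. Evaluating $G$ on $T^d$ gives $G_\emptyset=0$. Evaluating $\partial_iG$ there then gives $G_{\{i\}}=0$. In the same way, $(T')^d$ gives $G_S=0$ for $|S|\ge d-1$. Since $d\le3$, this covers every $S$, so $G=0$. Taking $N=\lceil D/2\rceil+1$ proves the first bound.

For the second, take $N=\lceil D/2\rceil+d$. Let $e(t)\in\R^d$ list the elementary symmetric polynomials of $t$, and let $\Delta(t)=\prod_{i<j}(t_i-t_j)$. Use the nodes $e(t)$ with the amplitudes $u_t\Delta(t)^2$, for the $2\binom Nd$ strictly increasing tuples $t\in T^d\cup(T')^d$.

If $F\in\cT_d(D)$, then $G=\Delta^2\cdot(F\circ e)$ is symmetric and lies in $\cB_d(2N-2)$. So the new layout annihilates $F$. Suppose that $F$ and $\nabla F$ vanish at its nodes. Then $G$ and $\nabla G$ vanish on both grids, including the tuples with a repeated entry, where $\Delta=0$. Thus $G=0$, and so $F=0$.
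\end{proof}

For $d=3$ the ratio $2^{1-d}$ equals $1/(d+1)$, as required. In higher dimensions we build the layout in stages. The following notion records how many nodes are needed to produce all functionals that annihilate a given subspace.

\begin{definition}
\textbf{(Cost)} Let $\cQ\subset\cP$ have annihilator $\cQ^\perp\subset\cP^*$. We write $\cost(\cQ)\le\ell$ if, on every closed ball of $\cQ^\perp$, the inclusion into $\cP^*$ is a $C^1$ limit of maps $\Phi\circ g$, where each $g$ is a $C^1$ map from that ball to the layouts with $\ell$ nodes.
\end{definition}

Clearly $\cost(\cP)=0$, and enlarging $\cQ$ does not increase its cost. Write points of $\R^d$ as $(x,y)\in\R^{d-1}\times\R$. A polynomial space is \emph{graded} if it has the form $\bigoplus_i y^iP_i$ with $P_i\subset\R[x]$. For a subspace $\cQ$ of a graded space, $\lead(\cQ)$ is the span of the terms of highest degree in $y$ of the elements of $\cQ$.

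\begin{proposition}\label{p:rules}
The cost obeys the following rules.
\begin{enumerate}
\item[(a)] If a layout $p$ with $r$ nodes annihilates $\cQ$, then $\cost(\cQ[p])\le\cost(\cQ)+r$.
\item[(b)] If $\cP$ is graded, then $\cost(\lead(\cQ))\le\cost(\cQ)$.
\item[(c)] $\rho(\cP)\le\cost(\{0\})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\cQ[p]^\perp=\cQ^\perp+\operatorname{range}\Phi'(p)$. Choose linear maps $L_1,L_2$ on this space with $v=L_1v+\Phi'(p)L_2v$ and $L_1v\in\cQ^\perp$. Divide the amplitudes of the layout $p+\tau L_2v$ by $\tau$. As $\tau\to0$, its output is
\[
\tau^{-1}\Phi(p)+\Phi'(p)L_2v+o(1),
\]
where the error is measured in $C^1$ on the given ball. Fix a small $\tau$. The affine map $v\mapsto L_1v-\tau^{-1}\Phi(p)$ sends that ball into a bounded subset of $\cQ^\perp$. It can therefore be approximated arbitrarily well in $C^1$ with $\cost(\cQ)$ further nodes. The sum of the two outputs approximates $v$.

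(b) Let $(S_\tau F)(x,y)=F(x,\tau y)$. Dividing the $y$-coordinates of all nodes by $\tau$ transforms the output by $(S_\tau^{-1})^*$, so $\cost(S_\tau\cQ)=\cost(\cQ)$. A basis of $\cQ$ with independent leading terms shows that $S_\tau\cQ\to\lead(\cQ)$ as $\tau\to\infty$. Hence there are linear maps $\lead(\cQ)^\perp\to(S_\tau\cQ)^\perp$ that converge to the inclusion. Compose them with the approximations for $S_\tau\cQ$.

(c) Choose $g$ on the unit ball of $\cP^*$ with $\Phi(g(v))=v+\eta(v)$, where $\|\eta\|\le1/2$ and $\|\eta'\|\le1/2$. The contraction $-\eta$ has a fixed point $v$, which is interior. There $\Phi\circ g$ vanishes and has an invertible derivative, so $g(v)$ is balanced.
\end{proof}

We now place balanced layouts on hyperplanes and divide out the equation of the hyperplane, as in the Horace method \cite{AH}. Each layout also leaves conditions on the normal derivative. The main point is that, by averaging over a group, almost none of these conditions are wasted.

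\begin{proposition}\label{p:peel}
Let $d\ge2$, and consider either of the families
\[
P=\cT_{d-1}(D),\ \ \cP_E=\cT_d(E)\qquad\text{or}\qquad
P=\cB_{d-1}(D),\ \ \cP_E=\bigoplus_{i=0}^Ey^iP,
\]
with $E\le D$ and $\cP_E=0$ for $E<0$. Put $n=\dim P$ and $r=\rho(P)$, and suppose that $0\le\theta\le1-(d-1)r/n$. Then for every integer $J\ge1$, with $m=J+\lfloor\theta J\rfloor$,
\[
\rho(\cP_E)\le\rho(\cP_{E-m})+Jr+\tfrac12n\sqrt J.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: layouts in general position.} For a balanced layout $p$ of $P$ with $r$ nodes, let
\[
U_p=\{f\in P:\ f(x_j)=0\text{ whenever }u_j\ne0\}.
\]
At most $d-1$ further linear conditions per node cut $U_p$ down to $P[p]=0$. So $\dim U_p\le(d-1)r\le(1-\theta)n$. We claim that, given finitely many subspaces $Q\subset P$, we can choose $p$ so that each satisfies
\begin{equation}\label{eq:trans}
\dim(Q\cap U_p)\le(1-\theta)\dim Q.
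\end{equation}

By homogenization, $GL_d$ acts on $\cT_{d-1}(D)$ and $(GL_2)^{d-1}$ acts on $\cB_{d-1}(D)$. An element $g$ sends $f$ to $\omega_g\cdot(f\circ\pi_g)$, where $\pi_g$ is fractional linear and $\omega_g$ clears the denominators. For real $g$ near the identity, $\pi_g$ is a local diffeomorphism and $\omega_g\neq0$ at the nodes of $p$. The layout $(u_j\omega_g(x_j),\pi_g(x_j))_j$ is then balanced, and its subspace is $g^{-1}U_p$.

Now complexify. The space $P$ is an irreducible representation of the unitary group $U(d)$, or of $U(2)^{d-1}$, since it is a symmetric power or an outer tensor product of symmetric powers. Let $\Pi$ denote orthogonal projections for an invariant inner product. Schur's lemma gives, for Haar probability measure,
\[
\int\dim(Q\cap g^{-1}U_p)\,dg\le\int\tr\bigl(\Pi_Q\Pi_{g^{-1}U_p}\bigr)\,dg=\frac{\dim Q\,\dim U_p}{n}.
\]
So $\dim(Q\cap g^{-1}U_p)\le(1-\theta)\dim Q$ for some complex $g$. This is a rank condition that holds on a nonempty Zariski open set. Finitely many such sets have a common real point arbitrarily near the identity, which proves the claim.

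\emph{Step 2: $J$ hyperplanes.} All costs are taken in $\cP_E$. For $s=0,\dots,J$ we construct a chain $0=Q_{-1}\subset Q_0\subset Q_1\subset\dots\subset P$, depending on $s$, such that
\begin{equation}\label{eq:inv1}
\cQ_s:=\cP_E\cap\bigoplus_{i\ge0}y^{s+i}Q_i\quad\text{has cost at most }sr,
\end{equation}
and, for all integers $q\ge0$,
\begin{equation}\label{eq:inv2}
\sigma_q:=\frac1n\sum_{0\le i<q}\dim Q_i\le\E(q-Z_s)_+.
\end{equation}
Here $Z_s$ is binomial with $s$ trials and success probability $\theta$. For $s=0$, take $Q_i=P$ for all $i\ge0$.

Given the chain for $s$, choose $p$ satisfying \eqref{eq:trans} for its finitely many distinct members. Place $p$ on the hyperplane $y=1$. It annihilates $\cP_E$, because $F(\cdot,1)\in P$ for $F\in\cP_E$.

Let $0\ne F=y^s\sum_iy^iF_i\in\cQ_s[p]$. Then $F(\cdot,1)\in P[p]=0$ and $\partial_yF(\cdot,1)\in U_p$. Write
\[
F=y^s(y-1)\sum_{i=0}^ey^iH_i,\qquad H_e\ne0.
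\]
We have $H_i=-(F_0+\dots+F_i)\in Q_i$ and $H_0+\dots+H_e=\partial_yF(\cdot,1)\in Q_e\cap U_p$. Hence $H_e\in Q'_e$, where
\[
Q'_i:=Q_{i-1}+(Q_i\cap U_p).
\]
The $Q_i'$ form a chain, and the leading term of $F$ is $y^{s+1+e}H_e$. So $\lead(\cQ_s[p])$ lies in the space $\cQ_{s+1}$ defined by this new chain. Proposition \ref{p:rules}(a,b) gives \eqref{eq:inv1} for $s+1$.

Next, $\dim Q_i'=\dim Q_{i-1}+\dim(Q_i\cap U_p)-\dim(Q_{i-1}\cap U_p)$. Summing and using \eqref{eq:trans}, we get for $q\ge1$
\[
\sigma_q'=\sigma_{q-1}+\frac{\dim(Q_{q-1}\cap U_p)}n\le\theta\sigma_{q-1}+(1-\theta)\sigma_q.
\]
The right side of \eqref{eq:inv2} obeys this recursion with equality. This completes the induction.

\emph{Step 3: the remaining terms of low degree.} For $q=\lfloor\theta J\rfloor$ we have $\E(q-Z_J)_+\le\E|Z_J-\theta J|\le\sqrt J/2$. So the graded pieces of $\cQ_J$ with $y$-degree below $m$ have total dimension at most $n\sqrt J/2$.

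Let $\cQ$ be a graded subspace whose lowest nonzero piece is $y^iR$. Choose $x$ at which some element of $R$ is nonzero, and let $p$ be the single node $(x,1)$ with amplitude zero. Then $\lead(\cQ[p])$ is a graded subspace of $\cQ$, and its piece of degree $i$ is $y^i\{f\in R:f(x)=0\}$. One node thus removes one dimension from the lowest piece. Starting from $\cQ_J$ and repeating, we obtain
\[
\cost(y^m\cP_{E-m})\le Jr+\tfrac12n\sqrt J.
\]

\emph{Step 4: the terms of high degree.} Take a smallest balanced layout for $\cP_{E-m}$. That space is translation invariant, so we may assume that no node has $y_j=0$. Divide each amplitude by $y_j^m$. The resulting layout $p$ annihilates $y^m\cP_{E-m}$, and $(y^m\cP_{E-m})[p]=0$. Proposition \ref{p:rules}(a,c) finishes the proof.
\end{proof}

\begin{proposition}\label{p:poly}
Let $d\ge3$ and $D\ge1$, and let $\cP$ be $\cT_d(D)$ or $\cB_d(D)$. Then
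\[
\rho(\cP)\le\Bigl(\frac1{d+1}+O(D^{-1/3})\Bigr)\dim\cP.
\]
\end{proposition}

\begin{proof}
The case $d=3$ follows from Proposition \ref{p:base}. Let $d\ge4$ and let $D$ be large. In the notation of Proposition \ref{p:peel}, induction on $d$ gives $r/n\le1/d+O(D^{-1/3})$. We may therefore take $\theta=1/d-O(D^{-1/3})$. With $J=\lceil D^{2/3}\rceil$ we get $m=J\bigl(\frac{d+1}d+O(D^{-1/3})\bigr)$, and so
\begin{equation}\label{eq:rate}
Jr+\tfrac12n\sqrt J\le\Bigl(\frac1{d+1}+O(D^{-1/3})\Bigr)mn.
\end{equation}

For $\cB_d(D)$, apply Proposition \ref{p:peel} with $E=D,D-m,\dots$ until fewer than $m$ powers of $y$ remain. Each application removes $mn$ dimensions. The remaining space needs at most $mn=O(D^{d-1/3})$ nodes.

For $\cT_d(D)$, apply it with $E=D$. The dimension falls by $mn(1-O(m/D))$, and $m/D=O(D^{-1/3})$. By \eqref{eq:rate}, the excess $\xi(D)=\rho(\cT_d(D))-\dim\cT_d(D)/(d+1)$ satisfies
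\[
\xi(D)\le\xi(D-m)+O(mD^{d-4/3}).
\]
Iterate until the degree is bounded. The decrements $m$ sum to at most $D$, so $\xi(D)\le O(D^{d-1/3})$.
\end{proof}

To return to kernels, we shrink a layout toward one point. In that limit $\HC$ becomes a space of polynomials, the least space of de Boor and Ron \cite{dBR}. The centers and the bandwidth stay fixed.

\begin{proposition}\label{p:main}
Let $k$ be admissible. For almost every $C\in\Omega^M$,
\begin{align*}
\frac M{d+1}\le h(C)&\le\frac M{d+1}+O\bigl(M^{1-1/(3d)}\bigr)&&\text{if }d\ge3,\\
\frac M3\le h(C)&\le\frac M2+O\bigl(\sqrt M\bigr)&&\text{if }d=2.
\end{align*}
For the Gaussian kernel, the same bounds hold whenever $C$ is a Cartesian product of $d$ sets of equal size. The upper bounds are achieved by arbitrarily small displacements of one set of nominal locations, which depends on neither $A$ nor the reference.
\end{proposition}

\begin{proof}
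The lower bounds are in Proposition \ref{p:control}. Fix an interior point $x_0$ of $\Omega$. Filter $\HC$ by the order of vanishing at $x_0$. This gives a basis $f_1,\dots,f_M$ whose lowest homogeneous Taylor terms $\bar f_i$, of degrees $\nu_i$, are linearly independent. We first find a polynomial space $\cP$ that contains all the $\bar f_i$.

Let $D$ be least with $\binom{D+d}d\ge M$. The analytic functions $c\mapsto(\partial^\alpha\kappa)(x_0-c)$, $|\alpha|\le D$, are independent. Indeed, a relation $q(\partial)\kappa=0$ would make $q(\mathrm i\xi)$ vanish on the support of the spectral measure. Hence the matrix $[(\partial^\alpha\kappa)(x_0-c_i)]_{\alpha,i}$ has rank $M$ for almost every $C$. For such $C$ the atoms are independent and every $\nu_i$ is at most $D$. We take $\cP=\cT_d(D)$, which has dimension $M+O(M^{1-1/d})$.

Now let $k$ be Gaussian and let $C$ be a grid with $D+1$ points per axis. Then $\HC$ is a tensor product of univariate spaces. Each is a positive function times the span of $D+1$ distinct real exponentials, so it has a basis with vanishing orders $0,\dots,D$. We take the products of these bases as the $f_i$, and $\cP=\cB_d(D)$, which has dimension $M$.

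In both cases let $p$ be a smallest balanced layout for $\cP$. As $\tau\to0$, the maps
\[
(u_j,x_j)_j\longmapsto\Bigl(\sum_ju_j\,\tau^{-\nu_i}f_i(x_0+\tau x_j)\Bigr)_{i\le M}
\]
converge in $C^1$ near $p$ to the map with components $\sum_ju_j\bar f_i(x_j)$. The limit vanishes at $p$ and has a surjective derivative there. For small $\tau$, the displayed map therefore has a zero near $p$ with a surjective derivative. The corresponding nodes $x_0+\tau x_j$ are interior to $\Omega$ and carry a balanced layout for $\HC$. By \eqref{eq:onto}, $h(C)\le\rho(\cP)$. Now apply Proposition \ref{p:poly} if $d\ge3$, and Proposition \ref{p:base} if $d=2$.
\end{proof}

Some freedom of location is essential. If $X$ is completely fixed and $I-A$ is invertible, holding every reference requires $K_{CX}$ to have rank $M$. For $d\ge3$, arbitrarily small displacements thus reduce the count by a factor asymptotic to $d+1$.

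The polynomial bound also has an algebraic reading. The Waring rank of a form of degree $D$ is the least number of $D$th powers of linear forms of which it is a linear combination.

\begin{proposition}\label{p:waring}
Fix $d\ge3$. Over $\R$ or $\mathbb C$, the maximum Waring rank of forms of degree $D$ in $d+1$ variables is
\[
\bigl(1+O(D^{-1/3})\bigr)\frac1{d+1}\binom{D+d}d.
\]
\end{proposition}

\begin{proof}
The lower bound is the parameter count. Up to fixed multinomial factors, the coefficients of $\sum_ju_j(Y_0+x_j\cdot Y)^D$ are the values of $\Phi(p)$ on the monomials of $\cT_d(D)$. The real upper bound thus follows from \eqref{eq:onto} and Proposition \ref{p:poly}. A surjective real derivative stays surjective over $\mathbb C$, so the same layout gives the complex bound.
\end{proof}

\section{Analytical Examples}\label{sec:ex}

We now show that the parameter count can fail when $d\le2$. Both examples use the Gaussian kernel $k(x,c)=e^{-\|x-c\|^2/2\sigma^2}$. It equals $e^{\langle x,c\rangle/\sigma^2}$ times a positive function of $x$ and a positive function of $c$.

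\subsection{Regulation on an interval}

For $d=1$ and any centers $c_1<\dots<c_M$, we have $h(C)=M$. The upper bound follows from the independence of the atoms. For the lower bound, let the entries of $v$ alternate in sign. If $v=K_{CX}u$, then $c\mapsto\sum_ju_jk(x_j,c)$ has at least $M-1$ real zeros. A nonzero sum of $\ell$ real exponentials has at most $\ell-1$ zeros, so $\ell\ge M$.

The diffusion experiment of \cite{KMC} uses $25$ centers and $13$ actuators. If its transition matrix does not have the eigenvalue $1$, then $12$ actuators could hold only a null set of references. Some references cannot be held with fewer than $25$, wherever they are placed.

\subsection{Regulation on a planar grid}

Let $C$ be a uniform $n\times n$ grid with spacing $\delta$, so that $M=n^2$. Then
\[
n\lceil n/2\rceil\le h(C)\le M/2+O(\sqrt M).
\]
The upper bound is in Proposition \ref{p:main}. The lower bound adapts the division argument used for the rank of monomials in \cite{CCG}.

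In the variables $z_i=e^{\delta x_i/\sigma^2}>0$, the space $\HC$ is a positive function times $\cB_2(n-1)$. Suppose that the functional $\Lambda(F)=\int_0^1F(0,s)\,ds$ on $\cB_2(n-1)$ is a combination of fewer than $n\lceil n/2\rceil$ evaluations in the open positive quadrant. Then some nonzero polynomial $f$, of degree below $n$ in $z_1$ and below $\lceil n/2\rceil$ in $z_2$, vanishes at all the nodes. Dividing by a power of $z_1$ preserves these zeros, so we may assume $f(0,\cdot)\ne0$. The polynomial $F=f(z_1,z_2)f(0,z_2)$ lies in $\cB_2(n-1)$ and vanishes at the nodes. But $\Lambda(F)=\int_0^1f(0,s)^2\,ds>0$, which is a contradiction.

\section{Conclusions}

When $I-A$ is invertible, the number of actuators that a kernel controller needs to hold arbitrary references is the holding number, whatever the cyclic index of $A$. For Gaussian kernels on uniform cubic grids, the holding number is asymptotic to $M$ on the line, $M/2$ in the plane, and $M/(d+1)$ for every fixed $d\ge3$. The last value also holds for every admissible kernel and almost every set of centers.

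Two questions remain. For generic centers in the plane, our bounds leave a gap between $M/3$ and $M/2$. Our construction also uses clustered actuators with large amplitudes that nearly cancel, and it gives no bound on the input energy. The count under an amplitude constraint may be larger.

\end{document}
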